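# Exact Convergence and Sharp Regret Rates for Decentralized Learning in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper determines the rates at which an unknown finite Markov chain can be controlled by one automaton per state, when each automaton is told only the time and the accumulated reward at its own visits. Wheeler and Narendra stated that reward-inaction automata are ε-optimal in this setting if every policy is ergodic. A two-state example shows that their scheme can fail however small its step. An unsynchronized scheme using the same data is then shown to reach an exactly optimal policy with probability one, with regret $O(f(n))$ for any prescribed $f$ such that $f(n)/\log n\to\infty$. A second scheme attains these rates in every finite chain, without ergodicity. No decentralized scheme attains any other rate on all ergodic chains.**

## I. Introduction

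In the model of Wheeler and Narendra [1], control of a Markov chain is divided among automata, one for each state that offers a choice. An automaton knows nothing of the chain, not even its size. When its state is visited, it is told the time and the total reward so far. The main theorem of [1] (Theorem 3 there) asserts that, if every policy is ergodic, reward-inaction automata with a small step come within $\epsilon$ of the best average reward.

We improve this conclusion in three ways, with no additional information. The error $\epsilon$ is removed (Theorem 2), the ergodicity assumption is removed (Theorem 3), and the attainable rates of regret are identified exactly (Theorem 5). A change of scheme is necessary, since the original one can settle on the wrong policy (Theorem 1).

The closest earlier results all assume ergodicity. Chang [2] noted that the argument of [1] needs a unique optimal policy, and under that condition gave a simulation-based fictitious play algorithm that converges with probability one. The model was extended to Markov games in [3]. Kash, Reyzin, and Yu [4] supply a bandit learner at each state with discounted returns and obtain $\tilde O(\sqrt n)$ discounted regret when all policies mix uniformly. Logarithmic regret is known for a central controller that observes every transition [5]–[7]. We know of no earlier near-logarithmic bound for the information pattern of [1], and of no optimality result for it without ergodicity.

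A threshold just above $\log n$ has been found in bandits with unknown tails [8] and in bandits with hidden Markov states [9]. Near-logarithmic regret is also known for cooperating bandit players who agree on an enumeration of their joint actions [10], [11]. Here the automata do not know how many they are, and whether one of them acts at all depends on the others.

Section II states the problem and Section III examines the original scheme. Sections IV and V present the new schemes. Section VI gives the examples that limit all schemes.

## II. Control with Local Information

The chain $\{x_n\}_{n\ge0}$ has states $1,\dots,N$, with $r_i$ actions in state $i$. Action $k$ in state $i$ leads to $j$ with probability $P(j|i,k)$ and generates a reward in $[0,1]$ with mean $q(i,k)$. Let $a_n$ be the action at time $n$, and $R_n$ the total reward before time $n$.

A *policy* $\alpha$ assigns an action $\alpha_i$ to every state. Its gain, or long-run mean reward per step, from state $i$ is $J_\alpha(i)$. Put $J^*(i)=\max_\alpha J_\alpha(i)$. The argument $i$ is dropped when the gain does not depend on it. Logarithms are to base 2.

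*Statement of the Problem:* A *decentralized scheme* gives each automaton $A_i$ a randomized rule for choosing its actions. The rule may use $r_i$, the automaton's own past choices, and the pairs $(n,R_n)$ at the times when $x_n=i$. States with one action need no automaton. The *regret* is

$$\operatorname{Reg}(n)=E\Big[\sum_{t<n}J^*(x_t)-R_n\Big]. \tag{1}$$

*Problem:* For which $f$ does a single scheme have $\operatorname{Reg}(n)\le O(f(n))$ on every chain, the constant depending on the chain?

*Comments:*

i) In ergodic, unichain, and weakly communicating models, $J^*$ is constant and (1) is the usual $nJ^*-ER_n$.

ii) In other models, (1) does not charge for the lasting effect of an irreversible move. Some such allowance is unavoidable, as a choice between two unknown absorbing states shows.

When $J^*$ is constant, take any function $\psi$ and set $\delta(i,k)=J^*+\psi(i)-q(i,k)-\sum_jP(j|i,k)\psi(j)$. Telescoping gives

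$$\operatorname{Reg}(n)=\sum_{t<n}E\,\delta(x_t,a_t)+E\psi(x_n)-\psi(x_0). \tag{2}$$

The hypothesis of [1] is the following.

*Assumption 1:* Every policy makes the chain irreducible and aperiodic.

Under this assumption, write $J(n)=\sum_\alpha p_n(\alpha)J_\alpha$, where $p_n$ is the product of the distributions from which the automata would draw if activated at time $n$. The letters $c,C$ denote positive constants that may depend on the chain and the scheme and may change between lines. Three consequences of Assumption 1 will be used.

*Property 1:* A nonoptimal policy can be strictly improved by changing its action in one state. This is the policy improvement argument of [1, Theorem 2].

*Property 2:* For a solution $\psi$ of the average-reward optimality equation [15, Ch. 8], $\delta\ge0$. Moreover, $\delta(i,\alpha_i)=0$ for all $i$ if $\alpha$ is optimal, since $J^*-J_\alpha$ is the stationary mean of $\delta(i,\alpha_i)$.

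*Property 3:* There is $c_0>0$ such that, for any history and any control, a given state $j$ is visited at least $c_0s$ times in the next $s$ steps, except with probability $Ce^{-cs}$.

To verify Property 3, start with the set $\{j\}$ and repeatedly add a state all of whose actions enter the set with positive probability. If this stopped early, the remaining states would be closed under some policy. Thus $j$ is reached within $N$ steps with probability bounded below, and comparison with a binomial variable gives the claim.

## III. The Reward-Inaction Approach

An *excursion* of $A_i$ runs from one visit to $i$ to the next. In the scheme $T1$ of [1], the response to action $k$ is

$$\beta=\rho_k/\eta_k, \tag{3}$$

where $\rho_k$ and $\eta_k$ are the total reward and total duration of all completed excursions begun with $k$. The action probability vector $p$ then becomes $p+a\beta(e_k-p)$, where $e_k$ is the $k$th unit vector and $a$ is the step.

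The argument in [1] identifies the limiting expected responses with the gains. It concludes that $\lim EJ(n)>J^*-\epsilon$ for small $a$, given interior initial probabilities.

*Theorem 1:* There are a two-state chain satisfying Assumption 1, with a unique optimal policy, and interior initial probabilities independent of $a$, such that under $T1$

$$\limsup_{n\to\infty}EJ(n)<J^*-1/20$$

for all sufficiently small $a$.

*Outline of Proof:* The optimal action of $A_1$ is profitable only after $A_2$ has learned. By then it is seldom played, so its totals in (3) remain dominated by early failures and its probability continues to fall. The Appendix gives the full proof.

## IV. Exact Learning in Ergodic Chains

Section IV-A describes a scheme that keeps the response (3) but computes it from fresh data. Section IV-B analyzes one automaton, and Section IV-C the whole group. The use of a baseline action revised after occasional tests comes from learning in games [12]–[14]. To obtain a near-logarithmic rate, our tests end early unless the alternative keeps looking better.

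### A. The Updating Procedure

Fix a nondecreasing unbounded integer function $g$ with $1\le g(v)\le1+\log v$. Each automaton holds a *standing action*, initially arbitrary, which it uses outside tests. These actions form the *standing policy*.

*The Algorithm ($T2$):*

i) At its $v$th visit, after processing the excursion just ended, the automaton raises an *alarm* with probability $g(v)/v$. With the alarm it draws a *challenger* uniformly from its actions. If it has no test running, it begins one with parameters $G=g(v)$ and $L=G+\lceil\sqrt v\rceil$.

ii) A test alternates the standing action and the challenger, beginning with the standing action. After $u$ pairs of excursions, let $\beta$ and $\beta'$ be their respective ratios (3), computed from this test alone.

iii) The test is abandoned as soon as $u\ge G$ and $\beta'\le\beta+1/G$. If it survives pair $L$, it ends and the challenger becomes the standing action.

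Alarms are private. The scheme needs only the reward and duration of each excursion, and the automata share no timetable.

### B. A Single Test

*Lemma 1:* Suppose that the other automata use their standing actions throughout a test. Let $D$ be the change in gain that adopting the challenger would cause.

a) If $D\le0$, the test lasts at least $s$ time steps with probability at most $Ce^{-cs/G^2}$. The challenger is adopted with probability at most $Ce^{-c\sqrt v/G^2}$.

b) If $D>0$, the test is abandoned with probability at most $Ce^{-cG}$.

*Proof:* For each of the two roles, generate an infinite i.i.d. sequence of excursions. Let $(\rho,\eta)$ be the reward and duration of one, and $J$ the gain of the corresponding policy. Then $\rho-J\eta$ has mean zero by the renewal reward theorem, and has exponential tails by Property 3. Since $\eta\ge1$, Bernstein's inequality gives, after $u$ pairs,

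$$\Pr\{|\beta'-\beta-D|\ge x\}\le Ce^{-cux^2},\qquad 0<x\le1.$$

For a), take $x=1/G$. The test survives pair $u\ge G$ with probability at most $Ce^{-cu/G^2}$, and enlarging $C$ covers $u<G$. Taking $u=L$ bounds adoption. Property 3 converts the bound on pairs into the bound on time.

For b), take $x=D/2$ and sum over $u\ge G$ when $G\ge2/D$. Smaller $G$ are absorbed into $C$, since $D$ has finitely many possible values. ∎

### C. Convergence of the Automata

*Theorem 2:* Under Assumption 1, let every automaton use $T2$. With probability one, the standing policy changes only finitely often and its final value is optimal. Moreover, for $n\ge2$,

$$J^*-EJ(n)\le C\,g(n)^4/n,\qquad \operatorname{Reg}(n)\le C\,g(n)^4\log n .$$

*Proof:* Call time $t$ *settled* if, just before the visit at $t$ is processed, no test is running and the standing policy is optimal. Let $e(t)$ be the probability that $t$ is not settled.

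Fix a large $t$ and put $n=\lceil t/2\rceil$ and $\bar g=g(t)$. Call the history at $n$ *regular* if every state has been visited at least $c_0n$ times. This fails with probability at most $Ce^{-ct}$. Steps i) and ii) are conditional on a regular history. At each instant of $[n,t)$, an alarm then has conditional probability at most $\theta=\bar g/(c_0n)$.

A test begun when no other is running can be coupled with the test of Lemma 1 until the next alarm.

i) *A settled group stays settled.* Suppose that $n$ is settled. Let $\zeta\ge n$ be the first instant at which a standing action changes, or an alarm occurs while some test is running. Summing Lemma 1 a) over starting times gives, for $n\le s\le t$,

$$\Pr\{\zeta\ge s,\ \text{a test is running at }s\}\le\theta\sum_{j\ge1}Ce^{-cj/\bar g^2}\le C\theta\bar g^2 .$$

Adding the probabilities of the two causes of $\zeta$, we obtain

$$\Pr\{\zeta<t\}\le Ct\theta^2\bar g^2+Ct\theta e^{-c\sqrt t/\bar g^2}\le C\bar g^4/t. \tag{4}$$

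Hence $t$ is unsettled with probability at most $C\bar g^4/t$.

ii) *Any group becomes settled.* Divide $[n,t)$ into as many nearly equal parts as there are policies, and put $\lambda=t^{2/3}$. Each of the following events has probability tending to one, uniformly over regular histories.

- Every state is visited in every subinterval of length $\lceil\log^2t\rceil$, by Property 3. A test has $O(\sqrt t)$ excursions, so each test then occupies fewer than $\lambda$ instants of $[n,t)$.
- No alarm in $[n,t)$ falls within $\lambda$ of another such alarm or of an endpoint of a part. The failure probability is $O(t\lambda\theta^2+\lambda\theta)$.
- In each part, every automaton raises an alarm with every possible challenger. Indeed, it receives at least $ct$ visits by Property 3. Each produces a given challenger with probability at least $g(\lceil c_0n\rceil)/(r_it)$, and $g\to\infty$.
- Every test in $[n,t)$ that begins with none running, and ends before the next alarm, adopts its challenger exactly when $D>0$. At any instant, Lemma 1 bounds the probability of beginning an incorrect such test by $C(G/v)(e^{-cG}+e^{-c\sqrt v/G^2})$. This is $o(1/t)$ uniformly for $c_0n\le v\le t$.

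On these events, tests already running at $n$ finish before the first new alarm. All later tests are disjoint, each lies within one part, and every change they make strictly increases the gain. By Property 1, each part brings an increase unless the policy is already optimal. Thus $t$ is settled. For large $t$, the conditional probability of failure is therefore at most $1/4$.

iii) *The rate.* Combining the two steps gives, for large $t$,

$$e(t)\le\tfrac14e(n)+C\bar g^4/t,\qquad\text{so}\qquad t\,e(t)\le\tfrac12\,n\,e(n)+Cg(t)^4 .$$

Induction yields $e(t)\le Cg(t)^4/t$.

At a settled time every automaton would use its standing action, even if it began a test. This proves the bound on $EJ(n)$. By (2) and Property 2, $\operatorname{Reg}(n)\le C+C\sum_{t<n}e(t)$, which proves the regret bound.

Finally, take $t=2^{m+1}$ in (4). The probability that the standing policy is not constant and optimal on $[2^m,2^{m+1})$ is $O(m^42^{-m})$. The Borel–Cantelli lemma completes the proof. ∎

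*Comments:*

i) The optimal policy need not be unique, and no parameter is tuned to the chain.

ii) Different automata may use different functions $g$. The proof then uses their maximum in the upper bounds and their minimum in the lower bounds.

## V. Learning in Arbitrary Finite Chains

Without Assumption 1, improvement may require simultaneous changes in states that the standing policy never visits. The automata can explore together by reading a common timetable from the time $n$, which they already receive.

The construction adapts rollouts from an exploratory distribution [16], approximate policy iteration [17], and the reduction of average to discounted reward [18]. Its timetable uses deterministic exploration [10] and doubly exponential epochs [19]. The added difficulty is that an automaton sees neither the states nor the end of a rollout.

Under *uniform play*, every action is drawn uniformly. A *class* $\mathcal C$ is a recurrent class of the resulting chain. Let $\mu$ be its stationary law and $d$ its period. Every possible transition from $\mathcal C$, under any action, stays in $\mathcal C$ and advances the cyclic subclass by one. On $\mathcal C$ the model is communicating, so $J^*$ is constant there and some policy attains it from every state of $\mathcal C$ [15, Chs. 8–9]. Such a policy is *optimal on $\mathcal C$*.

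Let $H$ be the least positive integer for which uniform play satisfies the following conditions. It exists for every finite chain.

- From any state, the union of the classes is reached in fewer than $H$ steps with probability at least $1/2$. Within a class, the same holds for reaching any prescribed state.
- In each class, $\mu(i)/r_i\ge1/H$. In particular, $d\le\sum_{i\in\mathcal C}r_i\le H$.
- From any state of a class, the law after $s$ steps is within $2^{-\lfloor s/H\rfloor}$ in total variation of $d\mu$ restricted to the appropriate cyclic subclass.

Let $\Delta$ be the smallest positive value of $J^*(i)-J_\alpha(i)$ with $i$ in a class, or $1$ if there is none. For each policy $\alpha$ optimal on a class, its bias $\psi$ solves $\delta(i,\alpha_i)=0$ on that class. Let $B$ be the largest span (maximum minus minimum) of these biases. Put

$$\kappa=\lceil\max\{30,\ 9H/\Delta,\ B\}\rceil .$$

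The automata know none of these quantities.

### A. The Updating Procedure

Given integers $K\ge30$ and $b\ge1$, set $\gamma=1-1/K$ and $M=9K^{10}b$. Let $\ell$ be the least prime above $4K^2$, so that $\ell\le8K^2$.

i) A *trial of depth $h$*, where $0\le h<K^2$, lasts $\ell$ steps. Its *probe* is the instant $t$ that follows its first $K^2$ steps. Standing actions are used at times $t+1,\dots,t+h$. Play is uniform at all other times, including $t$.

ii) The automaton active at the probe records its action $k$ and $R_t$. Put $u=t+1+h+K^2$. At its first visit $s\in[u,u+K^2)$, it adds $\gamma^hY$ to a score $S_k$, where $Y=R_s-R_t$. If there is no such visit, $Y=0$. In either case $0\le Y\le3K^2$.

iii) A *round* starts with zero scores and runs $M$ consecutive trials of each depth. Each automaton then takes an action of largest score as its standing action. It can postpone this operation until its next visit.

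iv) A *session* consists of $K^2$ rounds. Its length is at most $72K^{16}b$.

*The Algorithm ($T3$):* Fix a positive function $f$ with $f(n)\le\sqrt n$ and $f(n)/\log n\to\infty$. For $n\ge2$ and $m\ge0$, define

$$F(n)=\inf_{s\ge n}\frac{f(s)}{\log s},\quad n_m=2^{2^m},\quad K_m=\big\lfloor(2^{-10}F(n_m))^{1/16}\big\rfloor,\quad b_m=2^{m+2}. \tag{5}$$

If $K_m\ge30$, a session with parameters $(K_m,b_m)$ starts at $n_m$. Its length is at most $f(n_m)$, so it ends before $n_{m+1}$. Outside sessions, standing actions are used.

### B. A Single Session

Let $K\ge\kappa$ and restrict attention to one class. Let $w(j)$ be the expected reward of $K^2$ steps of uniform play from $j$. Write $T_\alpha v=q_\alpha+P_\alpha v$, where $q_\alpha$ and $P_\alpha$ are the mean rewards and transition matrix of $\alpha$. Define

$$V_\alpha=(1-\gamma)\sum_{h\ge0}\gamma^hT_\alpha^hw,\qquad Q_\alpha(i,k)=q(i,k)+\sum_jP(j|i,k)V_\alpha(j).$$

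*Lemma 2:* Suppose a round starts in the class with standing policy $\alpha$. Except with conditional probability $2Ke^{-2Kb}$, the next standing policy $\alpha'$ satisfies

$$Q_\alpha(i,\alpha'_i)\ge\max_kQ_\alpha(i,k)-\frac1{2K^2}\qquad(i\in\mathcal C). \tag{6}$$

*Proof:* Consider a trial of depth $h$ with $(x_t,a_t)=(i,k)$. The mean of $R_u-R_t$ is

$$Q_h(i,k)=q(i,k)+\sum_jP(j|i,k)(T_\alpha^hw)(j).$$

Let $Z=R_s-R_u\in[0,K^2]$ if the visit $s$ occurs, and $Z=0$ otherwise. The law of $x_u$ is within $2^{-K}$ of a law determined by $i$ and $h$ alone. Hence $EZ$ is within $K^22^{-K}$ of a number $z_h(i)\in[0,K^2]$ that does not depend on $k$. The visit fails to occur with probability at most $2^{-K}$, and $R_u-R_t\le2K^2$. Therefore

$$|EY-Q_h(i,k)-z_h(i)|\le3K^22^{-K}. \tag{7}$$

Given the history at the start of a trial, $\Pr\{x_t=i\}$ is within $2^{-K}$ of $d\mu(i)\chi$, where $\chi$ indicates that the probe falls in the cyclic subclass of $i$. As $\ell$ is a prime exceeding $d$, the sum of $\chi$ over $M$ consecutive trials is within $1$ of $M/d$.

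Let $\bar S_k$ be the sum of the conditional means of the increments of $S_k$, each taken at the start of its trial. Using (7), $d\mu(i)\le1$, and $\sum_h\gamma^h\le K$, we find

$$\Big|\frac{\bar S_k}{MK}-\frac{\mu(i)}{r_i}(1-\gamma)\sum_{h<K^2}\gamma^h\big[Q_h(i,k)+z_h(i)\big]\Big|\le\frac{3K^2}M+6K^22^{-K}.$$

Now $Q_\alpha=(1-\gamma)\sum_{h\ge0}\gamma^hQ_h$. Since $Q_h\le1+h+K^2$, the terms with $h\ge K^2$ contribute at most $3K^22^{-K}$. For $K\ge30$, these errors total at most $K^{-3}$.

The squared ranges of the increments of $S_k$ sum to at most $9MK^5$. The Azuma–Hoeffding inequality gives

$$\Pr\{|S_k-\bar S_k|>M/K^2\}\le2e^{-2M/(9K^9)}=2e^{-2Kb}.$$

There are at most $H\le K$ pairs $(i,k)$. Outside the stated probability, every $S_k/(MK)$ is thus within $2K^{-3}$ of $(\mu(i)/r_i)[Q_\alpha(i,k)+z(i)]$, where $z(i)$ does not depend on $k$. Choosing the largest score loses at most $4H/K^3\le1/(2K^2)$ in $Q_\alpha$. ∎

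*Lemma 3:* Whatever the preceding history, a session with $K\ge\kappa$ ends in a class on which the standing policy is optimal, with probability at least $1-2^{-b}$.

*Proof:* Each trial opens with at least $H$ uniform steps, so the first round fails to enter a class with probability at most $2^{-M}$. By Lemma 2, a class is entered and (6) holds in all later rounds, except with probability $2^{-M}+2K^3e^{-2Kb}\le2^{-b}$. Assume this event.

The function $V_\alpha$ is the fixed point of $\Lambda_\alpha v=(1-\gamma)w+\gamma T_\alpha v$. It is therefore the $\gamma$-discounted value of $\alpha$ for the rewards $(1-\gamma)w(i)+\gamma q(i,k)$. Let $V^*$ be the optimal value of this problem and $\Lambda=\max_\alpha\Lambda_\alpha$.

Under uniform play, the time $\tau$ to reach $i$ from $j$ has mean at most $2H$. Since $R_{\tau+K^2}\le R_{K^2}+\tau$, we have $w(i)\le w(j)+2H$. The modified rewards thus have span at most $2$. Shifting them temporarily into $[0,2]$ gives $0\le V_\alpha\le V^*\le2K$ and

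$$V^*(j)\ge E[\gamma^\tau]V^*(i)\ge V^*(i)-4H.$$

Hence

$$\operatorname{span}w\le2H,\qquad\operatorname{span}V^*\le4H,\qquad\|V^*-V_\alpha\|_\infty\le2K. \tag{8}$$

Put $\xi=1/(2K^2)$. By (6), $\Lambda_{\alpha'}V_\alpha\ge\Lambda V_\alpha-\xi\ge V_\alpha-\xi$. Iterating $\Lambda_{\alpha'}$ gives $V_{\alpha'}\ge V_\alpha-K\xi$. Applying it once more gives $V_{\alpha'}\ge\Lambda V_\alpha-K\xi$, and so

$$\|V^*-V_{\alpha'}\|_\infty\le\gamma\|V^*-V_\alpha\|_\infty+K\xi .$$

The final policy $\hat\alpha$ therefore satisfies $\|V^*-V_{\hat\alpha}\|_\infty\le2K\gamma^{K^2-1}+\frac12\le1$.

For any policy $\alpha$, let $\nu$ be its limiting occupation law from $i$. Averaging the fixed-point equation over $\nu$ yields $\gamma J_\alpha(i)=(1-\gamma)(\nu V_\alpha-\nu w)$. Apply this to an optimal policy and to $\hat\alpha$, and use (8):

$$J^*(i)-J_{\hat\alpha}(i)\le\frac{6H+1}{K-1}<\Delta .$$

By the definition of $\Delta$, the left side is zero for every $i\in\mathcal C$. ∎

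### C. Convergence of the Automata

*Theorem 3:* In any finite controlled chain, let every automaton use $T3$. Let $n^*$ be the least $n\ge2$ with $F(n)\ge2^{10}\kappa^{16}$. Then, for all $n\ge2$,

$$\operatorname{Reg}(n)\le f(n)+(n^*)^2 .$$

With probability one, the chain enters a class, all but finitely many sessions end with a policy optimal on that class, and $R_n/n$ converges to its optimal gain.

*Proof:* Let $m_0$ be the least $m$ with $n_m\ge n^*$. Since $n_{m+1}=n_m^2$, the instants before $n_{m_0}$ contribute at most $(n^*)^2$.

For $m\ge m_0$ we have $K_m\ge\kappa$. Consider any initial portion of $[n_m,n_{m+1})$. The session contributes at most its length. After a successful session, the remainder contributes at most $B$, by (2) applied within the class. By Lemma 3, failure contributes at most $n_{m+1}2^{-b_m}\le1$. The total is at most

$$288K_m^{16}2^m+K_m+1\le2^9K_m^{16}2^m\le F(n_m)2^{m-1}.$$

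If $m$ is the last index with $n_m<n$, these bounds sum to at most $F(n_m)\log n_m\le f(n)$. This proves the regret bound.

Since $\sum_m2^{-b_m}<\infty$, only finitely many sessions fail. Sessions occupy at most $f(n)=o(n)$ of the first $n$ instants. On each stretch following a successful session, the reward in excess of $J^*$ per step telescopes to a term bounded by $B$, plus a sum of uniformly bounded martingale differences. There are $O(\log\log n)$ stretches, so the martingale strong law gives the limit of $R_n/n$. ∎

*Comment:* For $f(n)=n^\sigma$, with any fixed $0<\sigma\le1/2$, the additive constant is polynomial in $H$, $B$, and $1/\Delta$.

## VI. Limits on Decentralized Learning

Two examples are given. The first establishes the converse to Theorems 2 and 3. The second shows that dependence on uniform play is necessary.

*Example 1—Hidden Long Excursions:* In state 1, action 1 pays $1/2$ and action 2 pays $0$. Both lead to state 2, which has one action, pays $1$, and returns to state 1 with probability $1/2$ per step. The two gains are $5/6$ and $2/3$.

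*Theorem 4:* Suppose a decentralized scheme has $\operatorname{Reg}(n)=O(\log n)$ in Example 1 along an infinite set of times. For every $\sigma>0$ there is a chain satisfying Assumption 1 in which $\operatorname{Reg}(n)\ge n^{1-\sigma}$ for all large $n$ in that set.

*Proof:* As in [8], we add a rare large payoff. Ergodicity requires the states producing it to be reachable under action 1 as well, so we arrange that they leave its excursions unchanged in law.

Fix $L\ge10$ and $\varepsilon=9/L$. Replace state 2 by states $y_1,\dots,y_L,z$, each with one action and reward $1$. The chain moves deterministically along $y_L\to\dots\to y_1\to1$. From $z$ it stays put or moves to $y_L$, with equal probability.

Action 1 leads to $y_j$ with probability $2^{-j}$ and to $z$ with probability $2^{-L}$. Action 2 leads to $z$ with probability $\varepsilon$, and otherwise has the transitions of action 1. Assumption 1 holds.

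Under action 1, the time away from state 1 has the same geometric law as in Example 1. Under action 2, it has that law lengthened by $L$ with probability $\varepsilon$, and hence has mean $11$. The gains are now $5/6$ and $11/12$.

In both chains, let $\psi(j)$ be $1-J^*$ times the mean time to reach state 1 from $j$, with $\psi(1)=0$. The only nonzero value of $\delta$ is $\delta(1,2)=1/2$ in Example 1, and $\delta(1,1)=1/4$ in the new chain. Let $U_k$ count the uses of action $k$ in state 1 before $n$. By (2), the respective regrets are

$$\tfrac12EU_2+O(1)\qquad\text{and}\qquad\tfrac14EU_1+O(L).$$

In Example 1, Markov's inequality gives a constant $A$, independent of $L$, such that $\Pr\{U_2\le A\log n\}\ge1/2$ for large $n$ in the given set. Excursions there have mean duration $3$, so $U_1+U_2\ge n/4$ with probability tending to one.

Couple the two chains using the same private randomness and the same geometric variables. Use an independent coin of probability $\varepsilon$ to decide each lengthening. The automaton receives identical data until a lengthening occurs. Thus, in the new chain,

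$$EU_1\ge(1-\varepsilon)^{A\log n}\big(\tfrac12-o(1)\big)\big(n/4-A\log n\big).$$

Choosing $L$ so that $A\log\frac1{1-\varepsilon}<\sigma$ completes the proof. ∎

The answer to the problem of Section II follows.

*Theorem 5:* For a positive function $f$, the following are equivalent.

a) $f(n)/\log n\to\infty$.

b) Some decentralized scheme has regret at most $O(f(n))$ in every chain satisfying Assumption 1.

c) Some decentralized scheme has regret at most $O(f(n))$ in every finite chain.

When these hold, the unsynchronized scheme $T2$ suffices for b).

*Proof:* Theorem 3, applied to $\min\{f(n),\sqrt n\}$, shows that a) implies c). Clearly c) implies b). If a) fails, then $f(n)=O(\log n)$ along an infinite set, and Theorem 4 excludes b).

For the last assertion, define $F$ by (5). Apply Theorem 2 with $g(1)=1$ and $g(v)=\max\{1,\lfloor\min(F(v)^{1/4},\log v)\rfloor\}$ for $v\ge2$. ∎

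*Comment:* A controller that observes the state does attain $O(\log n)$ under Assumption 1, even without knowing $N$. It can restart the algorithm of [6] whenever a new state appears, and the last restart has finite mean time by Property 3. Theorem 4 is therefore a cost of local observation.

*Example 2—A Combination Lock:* A similar construction is used for aggregate feedback in [20]. The chain makes laps through positions $1,\dots,2m$, on an upper or a lower track. Every lap starts on the upper track. At upper position $j\le m$, a secret action $s_j\in\{1,2\}$ keeps the chain on that track, and the other action drops it for the rest of the lap. Upper positions $m+1,\dots,2m$ pay $1$, and all other states pay $0$.

Here $N=4m-1$, $J^*=\Delta=1/2$, $B\le2m$, and $H=m2^{m+1}$. Any state can be reached from any other within $4m$ steps.

Fix any scheme, draw the secrets independently and uniformly, and first set all rewards to zero. The visits and actions of automaton $j$ then depend only on private randomness and $s_1,\dots,s_{j-1}$. In each lap, the probability of staying on the upper track therefore halves at each of the $m$ decisions. The probability of opening the lock within $2^{m-1}$ laps is at most $1/2$.

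Restoring the rewards changes nothing before the first opening. Hence, for some choice of secrets,

$$\operatorname{Reg}(H/2)\ge H/8 .$$

Thus the polynomial dependence on $H$ following Theorem 3 cannot be replaced by polynomial dependence on the size and diameter of the chain.

## VII. Conclusion and Comments

The two numbers supplied to an automaton in [1] suffice for exact optimality, and the attainable regret rates are those that outgrow $\log n$. Several limitations remain.

i) The rates hold chain by chain. No worst-case $\sqrt n$ bound of the kind in [4] is claimed, and the constants in Theorem 2 have not been estimated.

ii) The exponent 16 in Theorem 3 has not been optimized, and is too large for practical use.

iii) Scheme $T3$ requires a common timetable, whereas $T2$ does not. We have not determined whether such agreement is necessary without Assumption 1.

iv) Theorem 1 concerns the cumulative response (3). It does not rule out reward-inaction updating with a different response.

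## Appendix

### Proof of Theorem 1

In state 1, action 1 pays $0$ and leads to state 2 with probability $9/10$. Action 2 pays $1/5$ and leads to state 2 with probability $1/10$. Otherwise the chain stays in state 1. In state 2, actions 1 and 2 pay $1$ and $0$, and both lead to state 1. Assumption 1 holds, and

$$J_{(1,1)}=\tfrac9{19},\qquad J_{(2,1)}=\tfrac3{11},\qquad J_{(2,2)}=\tfrac2{11},\qquad J_{(1,2)}=0 .$$

Start in state 1. Let $p_m$ be the probability of action 1 in the $m$th excursion of $A_1$, with $p_0=1/2$. Let $y_u$ be the probability of action 1 at the $u$th visit to state 2. The value $y_0>0$ is chosen below.

*A. A Modified Process*

Cap the response of $A_1$ to action 1 at $1/20$. Its response to action 2 is always at least $1/10$, because excursions last at most two steps. In the modified process,

$$E[p_{m+1}\mid\text{past}]\le p_m-\tfrac a{20}\,p_m(1-p_m).$$

Let $\tau$ be the first $m$ with $p_m\ge3/4$. The supermartingale maximal inequality and the displayed drift give

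$$\Pr\{\tau=\infty\}\ge\tfrac13,\qquad E[p_m;\ \tau>m]\le\tfrac12(1-a/80)^m. \tag{A.1}$$

In particular, $p_m\to0$ almost surely on $\{\tau=\infty\}$.

*B. Removing the Cap*

Take $A\ge1$, $0<\sigma<1$, and $T=\lceil A/a\rceil$. Let $\xi_1,\xi_2,\dots$ be independent uniform variables on $[0,1]$. In the $j$th excursion that $A_1$ begins with action 1, let $A_2$, if visited, choose action 1 exactly when $\xi_j$ is below its current probability. Consider four events in the modified process.

i) $A_1$ uses action 1 at most $1/(640a)$ times in excursions $T\le m<\tau$. By (A.1) and Markov's inequality, this fails with probability at most $25600\,e^{-A/80}$.

ii) For every $u$, at most $u/40$ of $\xi_1,\dots,\xi_u$ are below $\sigma$. This fails with probability at most $\sum_{u\ge1}2^u\sigma^{u/40}$.

iii) $y_u\le\sigma$ for all $u\le T$. Since $y_u/(1+a)^u$ is a nonnegative supermartingale, this fails with probability at most $y_0e^{A+1}/\sigma$.

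iv) $A_1$ uses action 1 at least $1/(16a)$ times before excursion $T$. For $a\le1/2$ and $m\le1/a$, we have $p_m\ge\frac12(1-a)^m\ge\frac18$. By binomial comparison, the failure probability tends to zero with $a$.

Choose $A$, then $\sigma$, then $y_0$, so that each of the first three failure probabilities is at most $1/48$. These choices do not involve $a$. For small $a$, all four events and $\{\tau=\infty\}$ hold together with probability at least $1/4$.

On this intersection, consider the totals of $A_1$ after $u$ uses of action 1. The total duration is at least $u$. Before excursion $T$, the total reward is at most $u/40$, by ii) and iii). Afterwards it is at most $u/40+1/(640a)\le u/20$, by i) and iv). The response never exceeds $1/20$, so the modified process coincides with $T1$.

With probability at least $1/4$, therefore, $A_1$ uses action 1 only finitely often under $T1$, and $p_m\to0$. It follows that

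$$\limsup_{n\to\infty}EJ(n)\le\tfrac9{19}-\tfrac14\big(\tfrac9{19}-\tfrac3{11}\big)<J^*-\tfrac1{20}.\qquad∎$$
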